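# Lexicographic derivatives of optimal-value functions without primal or dual uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute generalized derivatives of the optimal value of a parameterized convex program when neither its solution nor its multiplier is unique. The data are continuously differentiable, and no convexity in the parameters is assumed. If a Karush–Kuhn–Tucker (KKT) pair can be chosen in a fixed compact set for all nearby parameters, we show that the optimal-value function is lexicographically smooth and semismooth, and that its lexicographic derivatives belong to the B-subdifferential. For programs that satisfy the strong Slater conditions, have a nonempty compact solution set, and are analytic in the decision variables, we prove a closure theorem: the directional derivative is the optimal-value function of another such program, of no larger size. An LD-derivative in $p$ directions is then given by $p$ convex programs, none larger than the original. Finally, for linear and convex quadratic programs with rational first-order data, we compute LD-derivatives exactly in deterministic polynomial time. Here all coefficients may depend on arbitrarily many parameters. The only regularity hypothesis is the compactness condition on KKT pairs, and no bound on these pairs needs to be known.

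**Keywords** Perturbation analysis · Lexicographic derivatives · Degeneracy · Convex programs · Computational complexity

**Mathematics Subject Classification** 49J52 · 90C25 · 90C31 · 90C60

## 1 Introduction

The subject of this article is the optimal-value function

$$
\phi(y):=\min_{x\in X}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\in-K,\quad h(x,y)=0, \tag{1}
$$

where $f,g,h$ are continuously differentiable, $K$ is a closed convex cone, and the problem is convex in $x$ when $y$ is held fixed. The choice $K=\mathbb R^m_+$ gives a nonlinear program (NLP), and other choices give second-order cone and semidefinite programs. The parameters may enter anywhere, for instance in the constraint matrix of a linear program (LP). Even where $\phi$ is Lipschitz continuous, it is usually neither smooth nor convex. We ask how to compute a generalized derivative of $\phi$ when (1) has many optimal solutions and many multipliers.

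Nonsmooth Newton methods [22, 23] and bundle-type methods [18] call for an element of Clarke's generalized Jacobian [4], or of the smaller B-subdifferential. Their convergence theory relies on semismoothness. Such elements are hard to obtain by calculus, since Clarke's chain rule is only an inclusion. Nesterov's lexicographic derivative (L-derivative) [21] and the lexicographic directional derivative (LD-derivative) of Khan and Barton [16] obey an exact chain rule. A procedure for the LD-derivatives of $\phi$ therefore allows (1) to be used inside a larger nonsmooth model.

A single directional derivative of $\phi$ is well understood. Under suitable regularity, it is the value of a zero-sum game played on the primal and dual solution sets. This goes back to Mills [20], Williams [30], Gol'shtein [10] and Hogan [14]. For matrix games, that value is computable in polynomial time [12]. Less is known about gradient-like information. Gauvin and Dubeau [8] bound the generalized Jacobian from outside by the convex hull of the parameter gradients of the Lagrangian. Bolte, Pauwels and Traoré [2] show that these gradients yield a conservative field for definable programs under a constraint qualification, even without convexity or uniqueness. They also observe that such a gradient need not belong to the generalized Jacobian. De Wolf and Smeers [6] study the generalized Jacobian of an LP with respect to its matrix coefficients. When those coefficients depend on common parameters, the chain rule again gives only an inclusion.

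LD-derivatives are available for LPs with parameterized right-hand sides [11, 13], and for NLPs under linear independence and strong second-order conditions [28, 29]. The closest work, and our starting point, is that of Song and Barton [27]. They compute LD-derivatives of $\phi$ in three cases: a unique optimal solution, joint convexity in $(x,y)$, and an LP with parameters only in its objective. The first two cases require the strong Slater conditions. In all three, one player can be removed from the game above. The directional derivative is then convex or concave, and each further direction adds one constraint to an LP.

In the general case both players matter, and two difficulties arise. First, the usual conversion of the game into a convex program joins a description of the primal solution set to a dualized description of the multiplier set. This roughly doubles the size, so $p$ directions lead to programs about $2^p$ times as large as (1). Second, each program is built from the solution of the previous one, so the lengths of the numbers involved may also grow exponentially.

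This article overcomes both difficulties. We treat three settings.

- *Locally bounded KKT pairs.* If some compact set contains a KKT pair for every nearby parameter, then $\phi$ is lexicographically smooth and semismooth. Its L-derivatives lie in the B-subdifferential and are described by nested games (Theorem 1). This setting includes all three cases of [27].
- *Regular analytic programs.* Suppose that the strong Slater conditions hold, the solution set is nonempty and compact, and the data are analytic in $x$. Then the directional derivative of $\phi$ is the optimal-value function of a program with the same three properties and no larger size (Theorem 2). An LD-derivative in $p$ directions is given by $p$ such programs.
- *Linear and convex quadratic programs.* With locally bounded KKT pairs and rational first-order data, an LD-derivative is computable exactly in deterministic polynomial time (Theorem 3). Uniqueness, Slater conditions and bounded solution sets are not required.

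The first result follows by iterating a classical argument. The second and third are the main contributions. To our knowledge, no deterministic polynomial-time method was known for even one generalized Jacobian element of the value of a matrix game whose entries are affine in several parameters.

Several ingredients have precedents. We use the optimal partition, a standard tool of sensitivity analysis [1, 31], and we use analyticity in the manner of Rockafellar's faithful convexity [25]. Controlling intermediate numbers through minors is the idea behind Edmonds' analysis of Gaussian elimination [7]. Treating an unknown large constant as an indeterminate follows Jeroslow [15].

Section 2 collects definitions. Sections 3.1, 3.2 and 3.3 treat the three settings in turn.

## 2 Preliminaries

### 2.1 Notation

Matrices are written in boldface, and $m_{(j)}$ is the $j$th column of $\mathbf M$. Partial Jacobians are denoted by $\mathbf J_x$ and $\mathbf J_y$, and relative interiors by $\operatorname{ri}$. Linear subspaces are regarded as Euclidean spaces in their own right, and may have dimension zero. Polynomial time refers to the Turing model, with rational numbers encoded in binary.

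### 2.2 Generalized Jacobian

**Definition 1** (see [4, 22, 23]) Let $\psi$ be a locally Lipschitz real function on an open subset of $\mathbb R^{n_y}$. The *B-subdifferential* $\partial_B\psi(y)$ consists of all limits of gradients $\nabla\psi(y_k)$ taken along points of differentiability $y_k\to y$. Its convex hull is the *generalized Jacobian* $\partial\psi(y)$. The function $\psi$ is *semismooth* at $y$ if $\xi_k^Td_k$ converges whenever $t_k\downarrow0$, $d_k\to d$ and $\xi_k\in\partial\psi(y+t_kd_k)$.

### 2.3 Lexicographic derivatives

Write $\psi'(y;d):=\lim_{t\downarrow0}(\psi(y+td)-\psi(y))/t$.

**Definition 2** (see [16, 21]) A function $\psi$ that is Lipschitz near $y$ is *lexicographically smooth (L-smooth)* at $y$ if, for every $p$ and every $\mathbf M\in\mathbb R^{n_y\times p}$, the functions

$$
\psi^{(0)}_{y,\mathbf M}:=\psi'(y;\cdot),\qquad \psi^{(j)}_{y,\mathbf M}:=[\psi^{(j-1)}_{y,\mathbf M}]'(m_{(j)};\cdot),\quad j=1,\dots,p,
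$$

exist on $\mathbb R^{n_y}$. The *LD-derivative* is then

$$
\psi'(y;\mathbf M):=\big[\psi^{(0)}_{y,\mathbf M}(m_{(1)})\ \cdots\ \psi^{(p-1)}_{y,\mathbf M}(m_{(p)})\big]. \tag{2}
$$

For square nonsingular $\mathbf M$, the *L-derivative* is the vector $\xi$ with $\xi^T\mathbf M=\psi'(y;\mathbf M)$. The set of all L-derivatives is denoted by $\partial_L\psi(y)$.

Each $\psi^{(j)}_{y,\mathbf M}$ is positively homogeneous. Hence multiplying $m_{(j)}$ by a positive number multiplies the $j$th entry of (2) by that number and leaves the other entries unchanged.

### 2.4 Saddle points and faces

A *saddle point* of a function $L$ on $P\times Q$ is a pair $(\hat x,\hat\nu)\in P\times Q$ with $L(\hat x,\nu)\le L(\hat x,\hat\nu)\le L(x,\hat\nu)$ for all $(x,\nu)\in P\times Q$. The saddle points form a product set, denoted by $\operatorname{sad}(L;P\times Q)$. If this set is nonempty, then $L$ is constant on it, with value $\operatorname{val}(L;P\times Q)=\min_P\sup_QL$.

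A convex cone $K$ is *proper* if it is closed, pointed and has nonempty interior. Its dual cone is $K^*$. For a nonempty face $F$ of $K$, let

$$F^\star:=\{s\in\operatorname{span}F: s^Tk\ge0\ \text{for all }k\in F\}.$$

We use the following standard facts [24].

- If a finite sum of elements of $K$ lies in $F$, then so does each summand. In particular, $K\cap\operatorname{span}F=F$.
- Every point of $K$ lies in the relative interior of the smallest face containing it.
- The cones $F$ and $F^\star$ are proper and mutually dual in $\operatorname{span}F$. A vector of this space lies in the relative interior of one of them exactly when its inner product with every nonzero element of the other is positive.

## 3 Computing generalized derivatives

### 3.1 Locally bounded KKT pairs

The following assumption is in force throughout.

**Assumption 1** The set $X\subset\mathbb R^{n_x}$ is open and convex, $Y\subset\mathbb R^{n_y}$ is open, $\bar y\in Y$, and $K\subset\mathbb R^m$ is a proper cone. The functions $f$, $g$ and $h$ map $X\times Y$ into $\mathbb R$, $\mathbb R^m$ and $\mathbb R^l$, and:

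- I.1 they are continuously differentiable;
- I.2 for each $y\in Y$ and $\lambda\in K^*$, the functions $f(\cdot,y)$ and $\lambda^Tg(\cdot,y)$ are convex, and $h(\cdot,y)$ is affine.

For $\nu=(\lambda,\mu)\in\Lambda:=K^*\times\mathbb R^l$, put

$$
\ell(x,\nu,y):=f(x,y)+\lambda^Tg(x,y)+\mu^Th(x,y),\qquad \gamma(x,\nu):=\nabla_y\ell(x,\nu,\bar y).
$$

A *KKT pair* at $y$ is a saddle point of $\ell(\cdot,\cdot,y)$ on $X\times\Lambda$. Equivalently, $x$ is feasible, $\nu\in\Lambda$, $\lambda^Tg(x,y)=0$ and $\nabla_x\ell(x,\nu,y)=0$. When KKT pairs exist, they form a convex set $M(y)\times U(y)$, where $M(y)$ is the set of all optimal solutions. The saddle value is then $\phi(y)$.

**Definition 3** Program (1) is *KKT-bounded near* $\bar y$ if some compact subset of $X\times\Lambda$ contains a KKT pair at each $y$ near $\bar y$. It is *regular at* $\bar y$ if $M(\bar y)$ is nonempty and compact and the *strong Slater conditions* hold. These conditions require that $\mathbf J_xh(\cdot,\bar y)$ has rank $l$, and that some $\hat x\in X$ satisfies $g(\hat x,\bar y)\in-\operatorname{int}K$ and $h(\hat x,\bar y)=0$.

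We use the standard duality theorem in the following form [3, Sect. 2.5]. If a convex program satisfies the strong Slater conditions and has a finite infimum, then there is no duality gap, and the dual solution set is nonempty and compact.

The first lemma is the classical marginal-value argument [5, 10, 19, 20], stated in a form that can be iterated.

**Lemma 1** *Let $P$ and $Q$ be compact subsets of Euclidean spaces, and let $\Omega\subset\mathbb R^{n_y}$ be open. Let $L$ and $\nabla_yL$ be continuous on $P\times Q\times\Omega$. Suppose that $S(y):=\operatorname{sad}(L(\cdot,\cdot,y);P\times Q)$ is nonempty for each $y\in\Omega$, and let $v(y)$ be the saddle value. Then $v$ is locally Lipschitz and $S$ has a closed graph.*

*For $\eta\in\Omega$ and $d\in\mathbb R^{n_y}$, the function $\nabla_yL(\cdot,\cdot,\eta)^Td$ has a saddle point on $S(\eta)$, with value $v'(\eta;d)$. If $t_k\downarrow0$, $d_k\to d$ and $z_k\in S(\eta+t_kd_k)$, then every accumulation point of $(z_k)$ is such a saddle point.*

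*Proof* The functions $L(x,\nu,\cdot)$ are locally Lipschitz uniformly in $(x,\nu)$, so $v=\min_P\max_QL$ is locally Lipschitz. The graph of $S$ is closed by continuity.

Put $y_k:=\eta+t_kd_k$, and pass to a subsequence along which $z_k=(x_k,\nu_k)$ converges to some $(\hat x,\hat\nu)\in S(\eta)$. For any $(x,\nu)\in S(\eta)$, the saddle inequalities at $y_k$ and $\eta$ give

$$
L(x_k,\nu,y_k)-L(x_k,\nu,\eta)\le v(y_k)-v(\eta)\le L(x,\nu_k,y_k)-L(x,\nu_k,\eta). \tag{3}
$$

After division by $t_k$, the outer terms converge to $\nabla_yL(\hat x,\nu,\eta)^Td$ and $\nabla_yL(x,\hat\nu,\eta)^Td$. Taking $(x,\nu)=(\hat x,\hat\nu)$ shows that the middle term converges to $\nabla_yL(\hat x,\hat\nu,\eta)^Td$. For general $(x,\nu)$, the limit of (3) then says that $(\hat x,\hat\nu)$ is a saddle point of the asserted kind.

The saddle value does not depend on the subsequence, and every sequence in $P\times Q$ has a convergent subsequence. Hence $v'(\eta;d)$ exists and equals this value. □

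**Lemma 2** *If (1) is regular at $\bar y$, then there are compact sets $P\subset X$ and $Q\subset\Lambda$ such that $P\times Q$ contains a KKT pair at each $y$ near $\bar y$, and*

$$\operatorname{sad}(\ell(\cdot,\cdot,\bar y);P\times Q)=M(\bar y)\times U(\bar y).$$

*In particular, (1) is KKT-bounded near $\bar y$.*

*Proof* By the duality theorem, $U(\bar y)$ is nonempty and compact. Let $P\subset X$ be a compact convex neighborhood of $M(\bar y)$. Let $B$ be an open ball containing $U(\bar y)$, and put $Q:=\Lambda\cap\operatorname{cl}B$ and $O:=\operatorname{int}P\times(\Lambda\cap B)$.

By the minimax theorem, the saddle set $S(y)$ of $\ell(\cdot,\cdot,y)$ on $P\times Q$ is nonempty and convex for every $y\in Y$. By convexity, a point of $O$ lies in $S(y)$ exactly when it is a KKT pair at $y$. Thus $S(\bar y)\cap O=M(\bar y)\times U(\bar y)$. This set is nonempty, closed and relatively open in the connected set $S(\bar y)$, so it equals $S(\bar y)$. Since $S$ has a closed graph and $P\times Q$ is compact, $S(y)\subset O$ for all $y$ near $\bar y$. □

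The next theorem describes LD-derivatives by a sequence of games, each played on the optimal strategies of the previous one.

**Theorem 1** *Suppose that Assumption 1 holds and (1) is KKT-bounded near $\bar y$. Choose compact sets $P\subset X$ and $Q\subset\Lambda$ whose product contains a KKT pair at each $y$ in an open neighborhood $\Omega$ of $\bar y$. For $\mathbf M\in\mathbb R^{n_y\times p}$, define*

$$
S_0:=\operatorname{sad}(\ell(\cdot,\cdot,\bar y);P\times Q),\qquad S_j:=\operatorname{sad}(\gamma^Tm_{(j)};S_{j-1}),\quad j=1,\dots,p. \tag{4}
$$

*These sets are nonempty, $\phi$ is L-smooth at $\bar y$, and*

$$
\phi^{(j)}_{\bar y,\mathbf M}(d)=\operatorname{val}(\gamma^Td;S_j),\qquad \phi'(\bar y;\mathbf M)=\gamma(z)^T\mathbf M\quad\text{for every }z\in S_p. \tag{5}
$$

*Moreover, $\partial_L\phi(\bar y)\subset\partial_B\phi(\bar y)$, and $\phi$ is semismooth at $\bar y$.*

*Proof* For $y\in\Omega$, the set $\Sigma_0(y):=\operatorname{sad}(\ell(\cdot,\cdot,y);P\times Q)$ contains a KKT pair, so the saddle value is $\phi(y)$. Lemma 1 gives local Lipschitz continuity and the first formula in (5) for $j=0$.

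It also shows that $(z,d)\mapsto\gamma(z)^Td$, on the compact product set $S_0$, satisfies the hypotheses of Lemma 1 with parameter $d$. The parameter gradient of this function is again $\gamma$. Applying the lemma successively at $m_{(1)},\dots,m_{(p)}$ proves the first formula for every $j$. The second follows because $S_p\subset S_j$, and $\gamma^Tm_{(j)}$ equals $\phi^{(j-1)}_{\bar y,\mathbf M}(m_{(j)})$ on $S_j$.

Apply this conclusion, with $\mathbf M=\mathbf I$, at any point $y\in\Omega$ where $\phi$ is differentiable. It gives

$$
\nabla\phi(y)=\nabla_y\ell(z,y)\quad\text{for some }z\in\Sigma_0(y). \tag{6}
$$

Since $\Sigma_0$ has a closed graph, $\partial\phi(y)\subset\operatorname{conv}\{\nabla_y\ell(z,y):z\in\Sigma_0(y)\}$ for all $y\in\Omega$. Let $y_k=\bar y+t_kd_k$ with $t_k\downarrow0$ and $d_k\to d$. By Lemma 1, $\nabla_y\ell(z_k,y_k)^Td_k\to\phi'(\bar y;d)$ for every choice of $z_k\in\Sigma_0(y_k)$. This proves semismoothness.

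Finally, let $\mathbf M$ be square and nonsingular, with L-derivative $\xi$. By (5), $\gamma=\xi$ on $S_p$. Fix $\epsilon>0$ and put $O:=\{z\in P\times Q:\|\gamma(z)-\xi\|<\epsilon\}$. Write $m_{(0)}:=\bar y$ and $\Sigma_j(d):=\operatorname{sad}(\gamma^Td;S_{j-1})$ for $j\ge1$. Let $E_j:=\{d:\Sigma_j(d)\subset O\}$.

We have $m_{(p)}\in E_p$. If $d\in E_{j+1}$, then the last assertion of Lemma 1 gives $m_{(j)}+td\in E_j$ for all small $t>0$. By downward induction, $E_0$ has points arbitrarily close to $\bar y$. It is open because $\Sigma_0$ has a closed graph and $P\times Q$ is compact. By Rademacher's theorem, $E_0$ therefore contains points of differentiability arbitrarily close to $\bar y$. At those sufficiently close, (6) and uniform continuity give $\|\nabla\phi(y)-\xi\|<2\epsilon$. Hence $\xi\in\partial_B\phi(\bar y)$. □

**Remark 1** The programs in [27, Assumptions 1 and 2] are regular. Those in [27, Assumption 3] are KKT-bounded, since their feasible set is fixed and compact and their basic dual solutions are linear in the cost vector. KKT-boundedness also permits redundant equality constraints and unbounded primal and dual solution sets.

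The following example shows that the choice of KKT pair in (5) matters.

**Example 1** Consider the LP

$$
\phi(y)=\min\{x_2:\ 0\le x_1\le1,\ \ 2y_1(3x_1-1)+y_2x_1\le x_2,\ \ -y_1(3x_1-1)\le x_2\},
$$

which is regular at every $y$. At $y=0$ its solution set is $[0,1]\times\{0\}$. The multipliers of the last two constraints are $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, and $\partial\ell/\partial y_1=(3\lambda-1)(3x_1-1)$.

The function $\phi(\cdot,0)$ vanishes identically. Yet the four pairs of vertex solutions give the derivatives $1,-2,-2,4$, and the pair of midpoints gives $1/4$. None of these belongs to the generalized Jacobian of $\phi(\cdot,0)$.

For $y_1,y_2>0$ we have $\phi(y)=y_1y_2/(9y_1+y_2)$. Thus $\phi'(0;\cdot)=\phi$ is not piecewise linear, and methods for piecewise differentiable functions do not apply at $0$.

### 3.2 Regular analytic programs

The sets in (4) can be complicated. For example, minimizing $\max\{0,\|x\|_1-1\}$ over $[-1,1]^n$ is a game with a short polyhedral description, but its solution set has $2^n$ facets. In this subsection we evaluate (5) without describing these sets directly.

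**Assumption 2** Assumption 1 holds, and (1) is regular at $\bar y$.

Write $M:=M(\bar y)$ and $U:=U(\bar y)$. Choose $\bar x\in\operatorname{ri}M$ and $\bar\nu=(\bar\lambda,\bar\mu)\in\operatorname{ri}U$. Let $F$ be the smallest face of $K$ containing $-g(\bar x,\bar y)$, and let $G$ be the smallest face of $K^*$ containing $\bar\lambda$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\operatorname{span}G$. Put

$$
c:=\nabla_xf(\bar x,\bar y),\qquad \mathbf A_g:=\boldsymbol\Pi\,\mathbf J_xg(\bar x,\bar y),\qquad \mathbf A_h:=\mathbf J_xh(\bar x,\bar y),
$$

$$
V:=\operatorname{span}(M-\bar x),\qquad W:=(\ker\mathbf A_g\cap\ker\mathbf A_h)^\perp .
$$

The parameter derivative of a family of convex functions is generally not convex. On the solution set, however, the relevant derivatives are affine, for the following reason.

**Lemma 3** *Let $\theta$ be continuously differentiable on $X\times Y$ and convex in $x$ for each $y$. If $\theta(\cdot,\bar y)$ is constant on a convex set $C\subset X$, then $\nabla_y\theta(\cdot,\bar y)$ is affine on $C$.*

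*Proof* For $x,x'\in C$ and $\tau\in[0,1]$, the function

$$y\mapsto\tau\theta(x,y)+(1-\tau)\theta(x',y)-\theta(\tau x+(1-\tau)x',y)$$

is nonnegative on the open set $Y$ and vanishes at $\bar y$. Its gradient at $\bar y$ is therefore zero. □

**Lemma 4** *Under Assumption 2, we have $F\perp G$, $V\perp W$, and $g(x,\bar y)\in-F$ for every $x\in M$. Furthermore,*

$$
U=\{(\lambda,\mu)\in G\times\mathbb R^l:\ c+\mathbf A_g^T\lambda+\mathbf A_h^T\mu=0\}, \tag{7}
$$

*and the maps $\mathbf J_yf(\cdot,\bar y)$, $\boldsymbol\Pi\mathbf J_yg(\cdot,\bar y)$ and $\mathbf J_yh(\cdot,\bar y)$ are affine on $M$.*

*Proof* We suppress $\bar y$. The face $K\cap\bar\lambda^\perp$ contains $-g(\bar x)$, and so contains $F$. Hence the face $K^*\cap F^\perp$ contains $\bar\lambda$, and so contains $G$. Thus $F\perp G$.

Let $x\in M$. Since $\bar x\in\operatorname{ri}M$, we can write $\bar x=\tau x+(1-\tau)x'$ with $x'\in M$ and $0<\tau<1$. By Condition I.2,

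$$-g(\bar x)=\tau(-g(x))+(1-\tau)(-g(x'))+k\quad\text{for some }k\in K.$$

All three summands lie in $K$, so $-g(x)\in F$.

Likewise, $\bar\nu\in\operatorname{ri}U$ implies that $\lambda\in G$ for every $(\lambda,\mu)\in U$. Conversely, every $\lambda\in G$ is orthogonal to $g(\bar x)$. The KKT conditions at $\bar x$ now give (7).

The functions $f$, $\boldsymbol\Pi g$ and $h$ are therefore constant on $M$. Differentiating at $\bar x$ gives $V\subset\ker\mathbf A_g\cap\ker\mathbf A_h$, so $V\perp W$. For the last assertion, apply Lemma 3 to $f$, to the components of $h$, and to $\lambda^Tg$ for each $\lambda\in G$. □

Let $\mathbf B_f(u)$, $\mathbf B_g(u)$ and $\mathbf B_h(u)$ be the affine maps on $V$ that agree with $\mathbf J_yf$, $\boldsymbol\Pi\mathbf J_yg$ and $\mathbf J_yh$ at $(\bar x+u,\bar y)$ whenever $\bar x+u\in M$. The *derivative program* of (1) at $\bar y$ is the following program with parameter $d\in\mathbb R^{n_y}$:

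$$
\begin{aligned}
\min_{u\in V,\ w\in W}\quad&\mathbf B_f(u)d+c^Tw\\
\text{s.t.}\quad&\bar x+u\in M,\\
&\mathbf B_g(u)d+\mathbf A_gw\in-G^\star,\\
&\mathbf B_h(u)d+\mathbf A_hw=0 .
\end{aligned} \tag{8}
$$

This is a reduced form of the program in Hogan's formula [14]. The reduction rests on the two orthogonality relations in Lemma 4. The variables and constraints needed to describe $M$ do not overlap with those needed to describe $U$.

**Theorem 2** *Suppose that Assumption 2 holds. For every $d$, program (8) has a nonempty compact solution set, and its optimal value is $\phi'(\bar y;d)$.*

*Suppose in addition that $f(\cdot,\bar y)$ and $g(\cdot,\bar y)$ are real-analytic on $X$. Then, on the open convex domain $\{u\in V:\bar x+u\in X\}\times W$, the first constraint in (8) is equivalent to*

$$
g(\bar x+u,\bar y)\in-F. \tag{9}
$$

*Written in this way, (8) is a program of the form (1) with cone $F\times G^\star$. It satisfies Assumption 1, is analytic in $(u,w)$, and is regular at every $d$. It has $l$ equality constraints, and*

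$$\dim V+\dim W\le n_x,\qquad \dim F+\dim G^\star\le m .$$

*Proof* We first establish strict feasibility. Let $\hat x$ be a Slater point, and let $w_0$ be the orthogonal projection of $\hat x-\bar x$ onto $W$. Then $\mathbf A_hw_0=0$. For nonzero $\lambda\in G$, convexity gives

$$\lambda^T\mathbf A_gw_0\le\lambda^Tg(\hat x,\bar y)-\lambda^Tg(\bar x,\bar y)=\lambda^Tg(\hat x,\bar y)<0 .$$

Hence $\mathbf A_gw_0\in-\operatorname{ri}G^\star$. Also, $\mathbf A_h$ maps $W$ onto $\mathbb R^l$. Given $u$ and $d$, solve the equality constraint of (8) for $w\in W$ and add a large multiple of $w_0$. This shows that the minimization over $w$ alone satisfies the strong Slater conditions.

Next we compute the value. By (7), $c\in W$, so $c+\mathbf A_g^T\lambda+\mathbf A_h^T\mu\in W$ for all $(\lambda,\mu)$. The Lagrangian of the minimization over $w\in W$ is therefore bounded below exactly when this vector vanishes. By (7), for $\bar x+u\in M$ the dual problem is

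$$\max_{(\lambda,\mu)\in U}\ \big(\mathbf B_f(u)+\lambda^T\mathbf B_g(u)+\mu^T\mathbf B_h(u)\big)d=\max_{\nu\in U}\gamma(\bar x+u,\nu)^Td .$$

There is no duality gap. So the infimum in (8) is $\min_M\max_U\gamma^Td$, which equals $\phi'(\bar y;d)$ by Lemma 2 and Theorem 1.

To prove compactness, fix $d$ and consider the feasible points at which the objective is at most a given number. They form a closed set on which $u$ is bounded. If $w$ were unbounded, normalizing and passing to a limit would give a unit vector $w\in W$ with

$$\mathbf A_gw\in-G^\star,\qquad \mathbf A_hw=0,\qquad c^Tw\le0 .$$

By (7), $\bar\lambda^T\mathbf A_gw=-c^Tw\ge0$. Since $\bar\lambda\in\operatorname{ri}G$, this forces $\mathbf A_gw=0$. Then $w\in W\cap W^\perp=\{0\}$, a contradiction. The first assertion follows.

Now assume analyticity, and let $X':=\{u\in V:\bar x+u\in X\}$. Consider the functions $f(\bar x+u,\bar y)-\phi(\bar y)$ and $h(\bar x+u,\bar y)$, and the component of $g(\bar x+u,\bar y)$ orthogonal to $\operatorname{span}F$. All three vanish on $M-\bar x$, which is a neighborhood of $0$ in $V$. By analyticity, they vanish on the connected set $X'$. For $u\in X'$, the point $\bar x+u$ is therefore optimal exactly when $-g(\bar x+u,\bar y)\in K\cap\operatorname{span}F=F$. This proves the equivalence with (9).

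The map $\tilde g:=g(\bar x+\cdot,\bar y)$ sends $X'$ into $\operatorname{span}F$. For $\tau\in[0,1]$, each difference $\tau\tilde g(u)+(1-\tau)\tilde g(u')-\tilde g(\tau u+(1-\tau)u')$ lies in $K\cap\operatorname{span}F=F$. Thus $\tilde g$ satisfies Condition I.2 for the cone $F$. All other functions in (8) are polynomials that are affine in $(u,w)$ for fixed $d$. So Assumption 1 and analyticity hold.

Since $\tilde g(0)\in-\operatorname{ri}F$, the first paragraph with $u=0$ gives the strong Slater conditions. Hence (8) is regular at every $d$. The dimension bounds follow from $V\perp W$ and $F\perp G$. □

Since the derivative program satisfies the hypotheses of Theorem 2 at every parameter value, the construction can be repeated.

> **Algorithm 1** LD-derivative of a regular analytic program
>
> **Require:** program (1), $\bar y$, and $\mathbf M\in\mathbb R^{n_y\times p}$
>
> 1. Set $\mathcal P\leftarrow$ program (1) and $m_{(0)}\leftarrow\bar y$.
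> 2. For $j=1,\dots,p$:
>    - replace $\mathcal P$ by its derivative program at $m_{(j-1)}$, written with (9);
>    - solve $\mathcal P$ at $m_{(j)}$, and let $v_j$ be the optimal value.
> 3. Return $[v_1\ \cdots\ v_p]$.

**Corollary 1** *Suppose that Assumption 2 holds and that $f(\cdot,\bar y)$ and $g(\cdot,\bar y)$ are real-analytic on $X$. Then Algorithm 1 returns $\phi'(\bar y;\mathbf M)$. Each of its $p$ auxiliary programs is convex and regular, with at most $n_x$ variables, $l$ equality constraints, and a cone of dimension at most $m$.*

*Proof* By Theorem 2 and induction, the program formed in iteration $j$ has these properties, and its optimal-value function is $\phi^{(j-1)}_{\bar y,\mathbf M}$. □

**Remark 2** The only nonlinear functions of $(u,w)$ in the derivative program are restrictions of $g(\cdot,\bar y)$. Thus LPs and convex quadratic programs produce LPs, and convex NLPs produce convex NLPs with at most $m$ inequalities. Orthogonal faces of the positive semidefinite cone of order $k$ are semidefinite cones whose orders sum to at most $k$. Semidefinite programs therefore produce semidefinite programs of no larger total order. Strict complementarity is not needed.

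**Remark 3** Forming (8) requires a KKT pair in the relative interior of $M\times U$, together with the subspace $V$. When $g$ is affine and $f$ is quadratic in $x$, the subspace is obtained by linear algebra:

$$V=\{u:\ \mathbf A_hu=0,\ \ \mathbf J_xg\,u\in\operatorname{span}F,\ \ \nabla^2_{xx}f\,u=0\}.$$

For nonanalytic data, the first constraint of (8) can instead be written as $(1,u)\in K_M$, where $K_M\subset\mathbb R\times V$ is the proper cone generated by $\{1\}\times(M-\bar x)$. Then (8) is a regular linear conic program, and Algorithm 1 can continue from it. The size bound is not claimed for this first step, and $K_M$ is only as explicit as $M$.

In Example 1, take $\bar y=0$ and $\mathbf M=\mathbf I$. The first derivative program is the original LP, up to a translation of $x_1$. At $m_{(1)}$ it has value $0$ and the unique solution $x=(1/3,0)$. The second derivative program is

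$$\min\{w_2:\ d_2/3+6w_1\le w_2,\ \ -3w_1\le w_2\},$$

whose value is $d_2/9$. Hence $\phi'(0;\mathbf I)=[0\ \ 1/9]$.

### 3.3 Linear and convex quadratic programs

We now bound the lengths of the numbers that occur, and remove the regularity requirement.

**Assumption 3** Assumption 1 holds with $X=\mathbb R^{n_x}$ and $K=\mathbb R^m_+$, and:

- II.1 for each $y$, $g(\cdot,y)$ is affine and $f(\cdot,y)$ is a polynomial of degree at most two;
- II.2 program (1) is KKT-bounded near $\bar y$;
- II.3 the coefficients of $f,g,h$ as polynomials in $x$, and their first derivatives with respect to $y$, are rational at $\bar y$.

The input consists of the numbers in Condition II.3 and a rational matrix $\mathbf M$. It contains no bound for Condition II.2.

We first express (8) as a matrix operation. Consider a parameterized LP with $n$ variables, objective $f$, constraints $g_1,\dots,g_r\le0$, and no equality constraints. Its *tableau* is the $(r+2)\times(n+1)$ matrix $\mathbf T(y)$ defined by

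$$\mathbf T(y)\begin{bmatrix}1\\x\end{bmatrix}=\big(1,\ f(x,y),\ g_1(x,y),\dots,g_r(x,y)\big)^T .$$

The rows are labeled $*,0,1,\dots,r$, in this order. For a set $J$ of labels, $\mathbf T_J$ denotes the corresponding rows. We abbreviate $\{*\}\cup I$ by $*I$ and $\{0\}\cup I$ by $0I$.

Suppose that this LP is regular at $\eta$, with optimal value $v$. Let $N$ be the set of constraints that are active at every optimal solution. A *basis* is a set $I$ of $n$ constraints for which $\mathbf T_{*I}(\eta)$ is nonsingular. Bases exist because the solution set is nonempty and bounded. Call $I$ *adapted* if $|I\cap N|$ is as large as possible.

Fix an adapted basis $I$. Let $\tilde{\mathbf T}$ be obtained from $\mathbf T$ by subtracting $v$ times row $*$ from row $0$, and put

$$\mathbf D(y):=\tilde{\mathbf T}(y)\,\mathbf T_{*I}(y)^{-1}.$$

The columns of $\mathbf D$ are labeled by $*I$. Divide both rows and columns into two groups, the second consisting of the labels that belong to $\{0\}\cup N$. In terms of the resulting blocks, define

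$$
\mathbf T^+(d):=\begin{bmatrix}\mathbf D_{11}(\eta)&\mathbf 0\\ \mathbf D_{21}'(\eta;d)&\mathbf D_{22}(\eta)\end{bmatrix}, \tag{10}
$$

where rows and columns keep their original labels and order. This tableau is affine in $d$ and has the same dimensions as $\mathbf T$. Its rows $*I$ form the identity matrix.

**Proposition 1** *Let $\mathbf T$ be a continuously differentiable tableau whose LP is regular at $\eta$, and let $\psi$ be its optimal-value function. Then the LP with tableau $\mathbf T^+$ is regular at every $d$ and has optimal value $\psi'(\eta;d)$. Moreover,*

$$
\mathbf T^+(d)=\lim_{t\downarrow0}\begin{bmatrix}\mathbf I&\mathbf 0\\\mathbf 0&t^{-1}\mathbf I\end{bmatrix}\mathbf D(\eta+td)\begin{bmatrix}\mathbf I&\mathbf 0\\\mathbf 0&t\mathbf I\end{bmatrix}. \tag{11}
$$

*Proof* For $y$ near $\eta$, the substitution $\zeta_i=g_i(x,y)$, $i\in I$, is an affine bijection. In these variables, $\mathbf D$ is the tableau of an LP that is regular at $\eta$ and has optimal value $\psi(y)-v$.

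Every solvable LP has a strictly complementary KKT pair [9]. Hence $G$ is the face of $\mathbb R^r_+$ supported on $N$, and $F$ is the face supported on its complement. Near a relative interior solution, every point with $g_i=0$ for $i\in N$ is feasible and complementary to the multiplier, and is therefore optimal. So these equations define the affine hull of the solution set. Since $I$ is adapted, they are equivalent to $\zeta_i=0$ for $i\in I\cap N$.

The functions $f-v$ and $g_i$, $i\in N$, vanish on this affine hull. Thus $\mathbf D_{21}(\eta)=\mathbf 0$, which gives (11). It also follows that $V$ and $W$ are the coordinate subspaces indexed by $I\setminus N$ and $I\cap N$. After a translation of $u$, program (8) with (9) has tableau (10). The remaining claims follow from Theorem 2. □

A direct estimate would allow each application of (10) to multiply the encoding length by a polynomial factor. The next lemma shows that the growth is additive when it is measured on the maximal minors. The lemma includes an extra scalar $\rho$, which will stand for the unknown bound in Condition II.2.

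For a polynomial $\pi$ with integer coefficients, let $|\pi|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Consider tableaux $\mathbf T(y,\rho)$ that are affine in $y$ and defined for all real $\rho\ge\rho_*$. We say that they have *height* $(a,b)$, where $a,b\ge1$, if there are integer polynomials $q(\rho)$, $\hat q(\rho)$ and $\pi_J(y,\rho)$ such that, for every set $J$ of $n+1$ rows,

$$
\begin{aligned}
\det\mathbf T_J&=\pi_J/q,& |\pi_J|,\ |q|&\le a,&&\text{if }0\notin J,\\
\det\mathbf T_J&=\pi_J/(q\hat q),& |\pi_J|,\ |\hat q|&\le b,&&\text{if }0\in J,
\end{aligned} \tag{12}
$$

and $q\hat q$ has no zero in $[\rho_*,\infty)$. These polynomials serve only in the analysis and are never computed.

**Lemma 5** *Let $\mathbf T$ have height $(a,b)$, and let its LP be regular at $\eta\in\mathbb Z^{n_y}$ for every $\rho\ge\rho_*$. Let $\sigma\ge(1+\|\eta\|_\infty)^{n+1}$. Suppose that either*

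- *(i) $\rho_*\ge\sigma\max\{a,b\}$, or*
- *(ii) $\mathbf T$ and the polynomials in (12) do not involve $\rho$.*

*Then $N$ and the adapted bases are the same for all $\rho\ge\rho_*$, and the optimal value at $\eta$ is a rational function of $\rho$ on $[\rho_*,\infty)$. For each adapted basis, $\mathbf T^+$ has height $(\sigma a,\,2\sigma^2ab)$. In case (ii), the new polynomials again do not involve $\rho$.*

*Proof* Each $\pi_J$ has degree at most $n+1$ in $y$. For any integer polynomial $\pi$ with this property, expanding monomials shows that $\pi(\eta+d,\rho)$ has norm at most $\sigma|\pi|$ as a polynomial in $(d,\rho)$. The same bound then holds for $\pi(\eta,\rho)$.

A nonzero integer polynomial in $\rho$ of norm at most $H$ has no root in $[H,\infty)$, because its leading term dominates there. In either case (i) or case (ii), the sign of each maximal minor of $\mathbf T(\eta,\rho)$ is therefore constant for $\rho\ge\rho_*$. Hence the set of bases is constant. By Cramer's rule, so is the sign pattern of $\mathbf E:=\mathbf T(\eta,\rho)\mathbf T_{*B}(\eta,\rho)^{-1}$ for each basis $B$.

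Call $B$ optimal if $E_{i*}\le0$ for all constraints $i$ and $E_{0k}\le0$ for all $k\in B$. The point at which the constraints in $B$ are active is then an optimal solution. Every vertex of the solution polytope arises in this way. Indeed, at such a vertex one can choose a multiplier supported on linearly independent active constraints, and extend these to a basis of active constraints. Consequently, $i\in N$ exactly when $E_{i*}=0$ for every optimal basis. So $N$ and the adapted bases are constant.

Fix an optimal basis $B$, and put $\alpha:=\pi_{0B}(\eta,\cdot)$ and $\beta:=\pi_{*B}(\eta,\cdot)$. Then $\beta$ has no zero in $[\rho_*,\infty)$, and

$$
v=\frac{\det\mathbf T_{0B}(\eta,\rho)}{\det\mathbf T_{*B}(\eta,\rho)}=\frac{\alpha}{\hat q\beta},\qquad |\alpha|\le\sigma b,\quad|\beta|\le\sigma a . \tag{13}
$$

In particular, $v$ is a rational function of $\rho$.

We now follow the minors through the construction of $\mathbf T^+$. Define

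$$
\tilde\pi_J:=\begin{cases}\pi_J,&0\notin J,\\ \beta\pi_J,&0\in J,\ *\in J,\\ \beta\pi_J-\alpha\,\pi_{(J\setminus\{0\})\cup\{*\}},&0\in J,\ *\notin J.\end{cases}
$$

Then $|\tilde\pi_J|\le a$ if $0\notin J$, and $|\tilde\pi_J|\le2\sigma ab$ otherwise. By (13) and linearity of the determinant in row $0$, the minor $\det\tilde{\mathbf T}_J$ equals $\tilde\pi_J/q$ in the first case and $\tilde\pi_J/(q\hat q\beta)$ in the second. Dividing by $\det\mathbf T_{*I}=\pi_{*I}/q$ gives

$$\det\mathbf D_J=\frac{\tilde\pi_J}{\pi_{*I}}\quad(0\notin J),\qquad \det\mathbf D_J=\frac{\tilde\pi_J}{\pi_{*I}\,\hat q\beta}\quad(0\in J).$$

By (11),

$$\det\mathbf T^+_J(d,\rho)=\lim_{t\downarrow0}t^{-k_J}\det\mathbf D_J(\eta+td,\rho),\qquad k_J:=|J\cap(\{0\}\cup N)|-|I\cap N| .$$

This limit exists, and $\pi_{*I}(\eta,\rho)\ne0$. Hence $t^{-k_J}\tilde\pi_J(\eta+td,\rho)$ converges. Its limit must be the coefficient of $t^{k_J}$ in $\tilde\pi_J(\eta+td,\rho)$, understood as zero if $k_J<0$. Denote this coefficient by $\pi_J^+(d,\rho)$.

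The polynomial $\pi_J^+$ consists of the terms of degree $k_J$ in $d$ of $\tilde\pi_J(\eta+d,\rho)$, so $|\pi_J^+|\le\sigma|\tilde\pi_J|$. Thus $\mathbf T^+$ satisfies (12) with the polynomials $\pi_J^+$ and

$$q^+:=\pi_{*I}(\eta,\cdot),\qquad \hat q^+:=\hat q\beta .$$

These two have no zero in $[\rho_*,\infty)$, and their norms are at most $\sigma a$ and $\sigma ab$. This gives the stated height. □

We can now prove the complexity result.

**Theorem 3** *Under Assumption 3, for any $\mathbf M\in\mathbb Q^{n_y\times p}$, the LD-derivative $\phi'(\bar y;\mathbf M)$ is rational. It can be computed by a deterministic algorithm in time polynomial in the encoding length of $\mathbf M$ and of the numbers in Condition II.3. In particular, an element of $\partial_B\phi(\bar y)$ can be computed in deterministic polynomial time.*

*Proof* By the scaling property in Sect. 2.3, we may assume that $\mathbf M$ is integral.

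*Step 1: a regular program with the same value.* For $\rho>0$, consider

$$
\phi_\rho(y):=\min_{x,s}\ f(x,y)+\rho s\quad\text{s.t.}\quad g_i(x,y)\le s,\quad\pm h_j(x,y)\le s,\quad0\le s,\quad\pm x_k\le\rho\quad\text{for all }i,j,k. \tag{14}
$$

This program is regular at every $y\in Y$. If $(x^*,\nu)$ is a KKT pair of (1) at $y$, then each feasible point of (14) satisfies

$$
f(x,y)+\rho s\ \ge\ \ell(x,\nu,y)+(\rho-\|\nu\|_1)s\ \ge\ \phi(y)+(\rho-\|\nu\|_1)s . \tag{15}
$$

Also, $(x^*,0)$ is feasible when $\rho\ge\|x^*\|_\infty$. By Condition II.2, there is a number $\rho_0$, unknown to the algorithm, such that $\phi_\rho=\phi$ near $\bar y$ for every $\rho\ge\rho_0$.

*Step 2: the first derivative program.* An optimal solution $x^*$ of (1) at $\bar y$ can be computed in polynomial time [17]. The set $M$ consists of the feasible points $x$ with

$$\nabla^2_{xx}f(x^*,\bar y)(x-x^*)=0,\qquad \nabla_xf(x^*,\bar y)^T(x-x^*)=0 .$$

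The set $U$ is given by the KKT conditions at $x^*$. Both are rational polyhedra, possibly unbounded. Points $\bar x\in\operatorname{ri}M$ and $\bar\nu=(\bar\lambda,\bar\mu)\in\operatorname{ri}U$, and the affine hull of $M$, can therefore be computed in polynomial time [26]. Let $\rho_1$ be the least integer greater than $\max\{\|\bar x\|_\infty,\|\bar\nu\|_1\}$.

Let $\rho\ge\rho_1$. By (15), the solution set of (14) at $\bar y$ is $\{(x,0):x\in M,\ \|x\|_\infty\le\rho\}$. Its affine hull does not depend on $\rho$, and $(\bar x,0)$ lies in its relative interior. The constraints that are inactive there are the bounds on $x$ and those with $g_i(\bar x,\bar y)<0$.

The multipliers of the bounds vanish. The remaining multipliers of (14) are the nonnegative vectors $(\lambda,\mu^+,\mu^-,\lambda_s)$ whose entries sum to $\rho$ and which satisfy $(\lambda,\mu^+-\mu^-)\in U$. The support of $\lambda$ is always contained in that of $\bar\lambda$. Since $\rho>\|\bar\nu\|_1$, we can take $\lambda=\bar\lambda$ with all entries of $\mu^+$, $\mu^-$ and $\lambda_s$ positive.

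It follows that the faces $F,G$ and subspaces $V,W$ associated with (14) are the same for all $\rho\ge\rho_1$, and are computable in polynomial time. Choose rational bases of $V$ and $W$. The derivative program of (14) at $\bar y$ is then an LP with no equality constraints and with $n\le n_x+1$ variables. The number $\rho$ appears only in the objective term $\rho w_s$ and in the constants of the bounds. The map $\mathbf B_f$ is read from the input, because the quadratic part of $\mathbf J_yf(\bar x+\cdot,\bar y)$ vanishes on $V$ by Lemma 4.

The tableau $\mathbf T^{(1)}(d,\rho)$ of this LP is thus affine in $(d,\rho)$, with rational coefficients computable in polynomial time. By Theorem 2, for $\rho\ge\rho_1$ the LP is regular at every $d$ and has optimal value $\phi_\rho'(\bar y;d)$.

*Step 3: an explicit value of $\rho$ suffices.* Let $\delta$ be a positive common denominator of the coefficients of $\mathbf T^{(1)}$. Let $\kappa\ge\delta$ be the largest norm of an entry of $\delta\mathbf T^{(1)}$. With $q=\delta^{n+1}$ and $\hat q=1$, the tableau has height $(a_1,b_1)$, where $a_1=b_1=(n+1)!\,\kappa^{n+1}$. Define

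$$
\sigma:=\Big(1+\max_j\|m_{(j)}\|_\infty\Big)^{n+1},\qquad a_{j+1}:=\sigma a_j,\qquad b_{j+1}:=2\sigma^2a_jb_j,\qquad\rho_*:=\max\{\rho_1,b_{p+1}\}. \tag{16}
$$

Then $\log b_{p+1}=O(p+p\log a_1+p^2\log\sigma)$, so $\rho_*$ has polynomial length. Also, $\rho_*\ge\sigma\max\{a_j,b_j\}$ for every $j\le p$.

For $\rho\ge\rho_*$, let $\mathbf T^{(j+1)}$ be obtained by applying (10) to $\mathbf T^{(j)}$ at $m_{(j)}$. Let $v_j(\rho)$ be the optimal value for $\mathbf T^{(j)}$ at $m_{(j)}$. Induction with Proposition 1 and case (i) of Lemma 5 gives the following:

- any adapted bases chosen at $\rho_*$ remain adapted for all $\rho\ge\rho_*$;
- $\mathbf T^{(j)}$ has height $(a_j,b_j)$;
- $v_j$ is a rational function on $[\rho_*,\infty)$, and $v_j(\rho)$ is the $j$th entry of $\phi_\rho'(\bar y;\mathbf M)$.

By Step 1, $v_j(\rho)$ equals the $j$th entry of $\phi'(\bar y;\mathbf M)$ for all $\rho\ge\max\{\rho_0,\rho_*\}$. A rational function that is eventually constant is constant. Hence

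$$\phi'(\bar y;\mathbf M)=[v_1(\rho_*)\ \cdots\ v_p(\rho_*)],$$

even if $\rho_*<\rho_0$.

*Step 4: running time.* Substitute $\rho=\rho_*$. The tableau $\mathbf T^{(1)}(\cdot,\rho_*)$ has polynomial encoding length. As in Step 3, it has a height of polynomial length, now with polynomials that do not involve $\rho$. By case (ii) of Lemma 5 and the recursion in (16), all later tableaux have heights of polynomial length.

Each later tableau contains an identity matrix of order $n+1$ among its rows. Each of its entries is therefore zero or, up to sign, a maximal minor. If its height is $(a,b)$, then (12) shows that the coefficients of every entry are fractions with numerator at most $\max\{a,b\}$ and denominator at most $ab$ in absolute value. Stored in lowest terms, all the tableaux thus have encoding lengths bounded by one polynomial in the input length.

In each iteration, one LP gives $v_j$. The set $N$ is found by minimizing each constraint function over the optimal face. An adapted basis and the tableau (10) are found by Gaussian elimination, using

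$$\mathbf D'(\eta;d)=\big(\mathbf T'(\eta;d)-\mathbf D(\eta)\mathbf T'_{*I}(\eta;d)\big)\mathbf T_{*I}(\eta)^{-1}.$$

All of these operations take polynomial time [26]. For the last assertion, take $\mathbf M=\mathbf I$ and apply Theorem 1. □

The procedure is summarized below.

> **Algorithm 2** LD-derivative of a linear or convex quadratic program
>
> **Require:** the data of Assumption 3 and $\mathbf M\in\mathbb Z^{n_y\times p}$
>
> 1. Solve (1) at $\bar y$, and compute $\bar x$, $\bar\nu$ and the affine hull of $M$.
> 2. Form $\mathbf T^{(1)}$, compute $\rho_*$ from (16), and set $\mathbf T\leftarrow\mathbf T^{(1)}(\cdot,\rho_*)$.
> 3. For $j=1,\dots,p$:
>    - find the optimal value $v_j$ and the set $N$ for the LP with tableau $\mathbf T(m_{(j)})$;
>    - choose an adapted basis, and set $\mathbf T\leftarrow\mathbf T^+$ using (10) with $\eta=m_{(j)}$.
> 4. Return $[v_1\ \cdots\ v_p]$.

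For a regular LP with only inequality constraints, the penalty is unnecessary, and the loop can start from the tableau (10) formed at $\bar y$. Theorem 3 also settles the complexity of nested matrix games.

**Corollary 2** *Let $\mathbf A_1,\dots,\mathbf A_p$ be rational matrices of equal dimensions. Let $S_0$ be the product of the two mixed-strategy simplices, and let $S_j$ be the saddle set of $(x,\nu)\mapsto x^T\mathbf A_j\nu$ on $S_{j-1}$. The $p$ saddle values, and a point of $S_p$, can be computed in deterministic polynomial time.*

*Proof* Put $\mathbf A(y):=\sum_jy_j\mathbf A_j$. The value $\phi(y)$ of this matrix game is the minimum of $s$ subject to $x\ge0$, $\sum_ix_i=1$ and $\mathbf A(y)^Tx\le s\mathbf 1$. This LP is regular at $0$, so Theorem 3 applies. Repeated application of Lemma 1 on $S_0$ shows that the entries of $\phi'(0;\mathbf I)$ are the required values.

To obtain a point, append one game for each coordinate of $x$ and of $\nu$, with that coordinate as its payoff. These payoffs are bilinear on $S_0$. Each payoff is constant on its saddle set, so the additional values are the coordinates of a point of $S_p$. □

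**Remark 4** Algorithm 2 uses exact arithmetic, and it does not verify Conditions I.2 and II.2. Extending Theorem 3 to quadratic constraints would decide the sum-of-square-roots problem in polynomial time. Indeed, for positive integers $k,e_1,\dots,e_n$, the regular program

$$\phi(y)=\min\Big\{s:\ s\ge0,\ \ s\ge k+y-\sum_ix_i,\ \ x_i^2\le e_i\ \text{for all }i\Big\}$$

has $\phi'(0;1)=1$ if $k\ge\sum_i\sqrt{e_i}$, and $\phi'(0;1)=0$ otherwise. For such programs, Corollary 1 bounds the number and dimensions of the auxiliary programs, but not the bit complexity.

## 4 Conclusions and future work

Lexicographic differentiation of convex programs does not require unique solutions or multipliers. For continuously differentiable data, locally bounded KKT pairs suffice for L-smoothness, semismoothness, and membership of L-derivatives in the B-subdifferential. Regular programs that are analytic in their decision variables form a class that is closed under directional differentiation, with no growth in size. For KKT-bounded linear and convex quadratic programs with rational first-order data, LD-derivatives are computable in deterministic polynomial time.

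Song and Barton [27] proposed solving decomposable programs by applying nonsmooth methods directly to $\phi$. Wherever the hypotheses above hold, our results supply the semismoothness and the generalized derivatives that such methods use, including at parameters where the subproblem is degenerate.

Two issues remain. Parameters on the boundary of the domain of $\phi$ are not covered, since KKT-boundedness requires feasibility on a full neighborhood. Also, the faces $F$ and $G$ depend discontinuously on the data, so a floating-point implementation would need a backward error analysis for their identification.
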